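# Approximating Smallest Forests and Circuits for Data of Low Rank-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a smallest decision tree is known to be fixed-parameter tractable parameterized by the rank-width of the data. We show that much richer models can be learned from such data within a factor $1+\varepsilon$ of the smallest size, while meeting a prescribed bound on the number of training errors exactly. For Boolean data of rank-width $k$, we give algorithms running in time $f(k,\varepsilon)\,n^{O(1)}$ for majority-vote forests with any number of trees, and for circuits over all binary gates. For data of bounded *linear* rank-width, we obtain such a scheme for every class of models satisfying three basic axioms, with a non-constructive dependence on $k$ and $\varepsilon$. This covers unrestricted binary decision diagrams, formulas over all binary connectives, and circuits over any finite complete basis. In each case we prove that a nearly smallest model can be assembled from models of constant size. For the axiomatic result, the proof combines linear programming duality with well-quasi-ordering.

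## Introduction

Given positive and negative examples over Boolean features, one would like to find a smallest model that explains them. This task is NP-hard for decision trees (DTs) (Hyafil and Rivest 1976), and also for circuits and formulas (Hirahara 2022). It is therefore natural to ask which structure in the data makes it tractable.

Dabrowski et al. (2024) gave an answer for DTs. They showed that finding a smallest DT is fixed-parameter tractable parameterized by the rank-width of the *incidence graph*, which joins each example to the features that are true for it. Notably, the size of the tree is not a parameter.

The known parameterized algorithms for richer models are of a different kind. Following the work of Ordyniak and Szeider (2021) on DTs, Komusiewicz et al. (2023) treated tree ensembles, and Ordyniak et al. (2024) treated a range of models that includes binary decision diagrams. These algorithms take time exponential in the size of the model or in the number of examples. Other work restricts the number of features (Kobourov et al. 2023) or the available connectives (ten Cate 2026).

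We ask whether low rank-width helps beyond a single tree. An optimal tree is no substitute for an optimal model of another type. For instance, the truth table of the majority function on $k$ features has rank-width at most $k$ and is classified by a vote among $k$ one-test trees, whereas a single tree needs size $2^{\Omega(k)}$. Our first result is the following (see Theorems 3 and 5).

> *For data of rank-width $k$, a smallest majority-vote forest, and a smallest circuit over all binary gates, can be approximated within a factor $1+\varepsilon$ in time $f(k,\varepsilon)\,n^{O(1)}$.*

Neither the number of trees nor their size is restricted. The result extends to forests with integer leaf scores, with the largest absolute score as a further parameter.

Our second result makes no assumption on how a model is built. We call a class of models *composable* if, roughly, reading many features requires large size, smallest models can be found by exhaustive search, and models can be combined with each other and with DTs at additive cost (see Theorem 4).

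> *For every composable class, every $k$ and every $\varepsilon>0$, a smallest model for data of linear rank-width $k$ can be approximated within a factor $1+\varepsilon$ in polynomial time, with an exponent independent of $k$ and $\varepsilon$.*

Here the algorithm uses a constant that depends on $k$ and $\varepsilon$, whose existence we prove without bounding it. The result applies to unrestricted binary decision diagrams, to formulas over all binary connectives, and to circuits over any finite complete basis. All our schemes allow a budget of training errors and never exceed it.

The difficulty is that these models do not respect the cuts of the data. A DT interacts with a cut of low rank through a skeleton of bounded size, which is the basis of the algorithm of Dabrowski et al. A forest can have any number of trees crossing the cut, and the wiring of a circuit can be an expander. Such wiring cannot just be ignored, because in dense data a feature that is needed in one place can also do useful work in a distant place.

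We prove that, up to a factor $1+\varepsilon$, this sharing can be confined to submodels of constant size. For composable classes we describe the best cover of the data by such submodels as a linear program, and we use its dual solution to label the data. In any infinite sequence of instances, one labelled instance nearly embeds into a much later one. Its model is then itself an admissible submodel for the later instance, and dual feasibility bounds the value of the earlier program.

We use several known ideas. Our records describe features outside the current subinstance in the way that the future features of Dabrowski et al. do. Rounding the entries of a dynamic program on a decomposition of logarithmic height is due to Lampis (2014). Factorization forests (Simon 1990) were applied to well-quasi-orders on graphs of bounded linear clique-width by Lopez (2025). Our pumping step is modelled on the subword congruence of Simon (1975), and we round linear programs as Karmarkar and Karp (1982) do. The construction for circuits is a form of mass production (Uhlig 1974).

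## Preliminaries

**Classification Problems** A *classification instance* (CI) consists of a nonempty finite set $F$ of *features* and a nonempty set $E\subseteq\{0,1\}^F$ of *examples*, each of which is positive or negative. Its *incidence graph* has vertex set $V=E\cup F$ and joins $e$ to $f$ if $e(f)=1$. We put $n=|V|$. The *column* of a feature $f$ on a set $Y\subseteq E$ is the vector $(e(f))_{e\in Y}$. For a class $\mathcal M$ of models, we consider the following problem and denote its optimum by $\mathrm{opt}(E,t)$.

| MINIMUM $\mathcal M$-SIZE | |
|---|---|
| Input: | A CI $E$ and an integer $t\ge0$. |
| Task: | Find a smallest model in $\mathcal M$ over $F$ that misclassifies at most $t$ examples. |

**Rank-width** A *decomposition* is a rooted binary tree whose leaves are the elements of $V$. For a node $b$, let $V_b$ be the set of leaves below $b$, and let $E_b=E\cap V_b$ and $F_b=F\cap V_b$. The *cut-rank* of $X\subseteq V$ is the rank over $\mathrm{GF}(2)$ of the adjacency matrix between $X$ and $V\setminus X$. A matrix of rank $k$ has at most $2^k$ distinct rows and at most $2^k$ distinct columns.

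The *width* of a decomposition is the largest cut-rank of a set $V_b$, and the *rank-width* of $E$ is the least width of a decomposition. The *linear rank-width* is the least $k$ for which $V$ has an ordering whose prefixes all have cut-rank at most $k$. It is at least the rank-width. Neither parameter increases when vertices are deleted.

**Proposition 1** (Oum and Seymour 2006; Courcelle and Kanté 2007). *Given a CI of rank-width at most $k$, a decomposition of width $O(k)$ and height $O(\log n)$ can be found in time $f(k)\,n^{O(1)}$ for a computable function $f$.*

**Decision Trees and Forests** A *DT* is a rooted binary tree whose inner nodes test features and whose leaves carry values. It maps a vector $x\in\{0,1\}^F$ to the value $T(x)$ of the leaf that $x$ reaches. Its *size* $|T|$ is its number of nodes.

For an integer $W\ge1$, let $S_W=\{-W,-W+2,\dots,W\}$. A *$W$-forest* is a multiset of DTs with leaf values in $S_W$. Its *score* on $x$ is the sum of their values, and it classifies $x$ as positive if and only if the score is positive. Its size is the total size of its trees. The case $W=1$ is the majority vote. After halving the scores, the case $W=2w$ allows all integer scores between $-w$ and $w$.

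**Composable Classes** A *model* $M$ has a size $|M|\in\mathbb N$ and a finite set $\mathrm{feat}(M)$ of features, and it computes a Boolean function of these features. It is a model *over* $U$ if $\mathrm{feat}(M)\subseteq U$. A class of models is *composable* if the following hold for some integer $c\ge1$.

- **(C1)** Every model satisfies $|\mathrm{feat}(M)|\le c(|M|+1)$. Renaming its features injectively gives a model of the same size.
- **(C2)** Every Boolean function of a finite set $U$ of features has a model over $U$, and a smallest one is computable from the truth table.
- **(C3)** Given models $M_1,\dots,M_r$ with $r\ge0$ and Boolean DTs $T_0,\dots,T_r$, one can construct in polynomial time a model for $T_0\oplus\bigvee_{i=1}^r(M_i\oplus T_i)$ that uses no further features and has size at most $\sum_{i=1}^r|M_i|+c\sum_{i=0}^r|T_i|$.

Circuits over a finite complete basis with constants, measured by their gates, are composable. Indeed, a DT becomes a circuit of proportional size, and each $\oplus$ or $\vee$ takes a constant number of gates. The same holds for formulas over all binary connectives, measured by their leaves.

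Binary decision diagrams without ordering or read-once restrictions, measured by their inner nodes, are also composable. To compute $M\oplus T$, attach $T$ to the 0-sink of $M$ and its negation to the 1-sink. To compute a disjunction, connect the diagrams in series.

We will use the following standard bound.

**Lemma 2.** *Let $E$ have rank-width at most $k$, let $U\subseteq F$, and put $\alpha=4^{k+1}$. Every function on $E$ that depends only on the features in $U$ is computed on $E$ by a DT over $U$ of size at most $\alpha|U|+1$. Such a DT can be found in polynomial time.*

*Proof.* Assume $U\ne\emptyset$ and fix a decomposition of width at most $k$. There are fewer than $2|U|$ distinct nonempty sets $F_b\cap U$. The nodes that share one such set form a path, say from $a$ down to $a'$. Assign each example to its lowest ancestor $b$ with $F_b\cap U\neq\emptyset$. The examples assigned to the path lie in $E_a\setminus E_{a'}$. They have at most $2^k$ restrictions to $F_{a'}$ and at most $2^k$ restrictions to $F\setminus F_a$. Hence $E$ has at most $2\cdot4^k|U|$ restrictions to $U$. Repeatedly testing a feature on which the remaining restrictions differ gives a DT with one leaf per restriction. □

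## Approximation Schemes for Rank-width

We prove the following three theorems. In each of them, $f$ is computable and the returned model misclassifies at most $t$ examples.

**Theorem 3.** *Given a CI $E$ of rank-width at most $k$, integers $t$ and $W$, and $\varepsilon>0$, a $W$-forest of size at most $(1+\varepsilon)\,\mathrm{opt}(E,t)$ can be found in time $f(k,W,\varepsilon)\,n^{O(1)}$.*

**Theorem 4.** *For every composable class there is an algorithm that, given a CI $E$ of linear rank-width at most $k$ and integers $t$ and $q$, returns a model in time $f(k,q)\,n^{O(1)}$. For all $k$ and $\varepsilon>0$ there is a number $q_0$ such that the model has size at most $(1+\varepsilon)\,\mathrm{opt}(E,t)$ whenever $q\ge q_0$.*

Letting $q$ grow slowly with $n$ gives, for each fixed $k$, a single polynomial-time algorithm whose approximation ratio tends to 1.

**Theorem 5.** *Given a CI $E$ of rank-width at most $k$, an integer $t$, and $\varepsilon>0$, a circuit over all binary gates of size at most $(1+\varepsilon)\,\mathrm{opt}(E,t)$ can be found in time $f(k,\varepsilon)\,n^{O(1)}$.*

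### Informal Description of the Algorithm

All three theorems use one algorithm, which finds a nearly cheapest ensemble of functions that each read boundedly many features. Three separate structural arguments then show that such ensembles are almost as small as arbitrary models.

At a node of the decomposition, the members of an ensemble fall into boundedly many kinds. A record stores how many members of each kind there are. We round these numbers, so that a node has only polylogarithmically many records. The records of adjacent nodes then no longer fit exactly, and we make them fit by adding a few members in pairs.

If members are combined by disjunction or parity, these additions change no prediction. If they vote, even one additional vote can change the prediction on many examples. For this case the record also holds estimates of the total score at a bounded number of reference vectors. We show that a few small trees can restore every prediction promised by these estimates.

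### Formal Definition of Records and Preliminary Results

Let $A$ be a commutative monoid. A *template* is a function $\{0,1\}^a\to A$ together with a positive integer *cost*. Its arguments are called *slots*. A *member* is a template with distinct features placed in its slots. An *ensemble* is a multiset of members. Its value on a vector is the sum of their values, and its cost is the sum of their costs. We use two kinds of ensembles.

- In a *Boolean ensemble*, $A=\{0,1\}^2$, with addition $\vee$ in the first coordinate and $\oplus$ in the second. A value predicts "positive" if its two coordinates differ.
- In a *voting ensemble*, $A=\mathbb Z$, the templates take values in $S_W$, and the cost of a template is the size of a smallest DT for it. A value predicts "positive" if it is positive.

**Lemma 6.** *Let $E$ have rank-width at most $k$, let $\Pi$ be a finite set of templates, let $s,t\in\mathbb N$, and let $0<\varepsilon\le1$. In time $f(k,\Pi,\varepsilon)(n+s)^{O(1)}$, one can either correctly report that no ensemble over $\Pi$ of cost at most $s$ makes at most $t$ errors, or return the following, with at most $t$ errors:*

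1. *in the Boolean case, an ensemble over $\Pi$ of cost at most $(1+\varepsilon)s$;*
2. *in the voting case, a $W$-forest of size at most $(1+\varepsilon)s$.*

Here $W$ counts as part of the description of $\Pi$. The rest of this subsection proves the lemma.

Take a decomposition from Proposition 1. Let $\kappa$ be its width and $H=O(\log n)$ the largest number of nodes on a root-to-leaf path. Let $q\ge1$ bound the number of slots of a template, and put $L=qH$. In the Boolean case put $W=1$. We set $\delta=\varepsilon/(CH^2)$, where $C$ is sufficiently large in terms of $k$ and $\Pi$. In particular, $\delta\le1/(72WL)$.

An inner node $b$ with children $b_1,b_2$ divides $V$ into the *parts* $V_{b_1}$, $V_{b_2}$ and $V\setminus V_b$. A leaf $b$ divides it into $V_b$ and $V\setminus V_b$. A *profile* at $b$ consists of a template and, for each slot, a part together with the column of some feature of that part on the examples outside that part. Let $\Theta_b$ consist of

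- all profiles, if $b$ is the root;
- the profiles with exactly one slot in $V_b$, if $b$ is a leaf;
- the profiles with at least one slot in $V_b$, otherwise.

The size of $\Theta_b$ is bounded in terms of $k$ and $\Pi$. A member is *present* at $b$ if $b$ is the root or the member reads a feature of $F_b$. It then has a profile in $\Theta_b$. Every member is present at no more than $L$ nodes.

The *type* at the edge above a node $b$ is defined like a profile, using the two parts $V_b$ and $V\setminus V_b$. It is *active* if it has a slot in $V_b$. By restricting columns, a profile at a node induces a type at every incident edge.

Let $z=(z_b)$ be a family of vectors $z_b\in\mathbb N^{\Theta_b}$. We write $|z_b|$ for the sum of the entries and $z_{\rm root}$ for the vector at the root. For an active type $\tau$ at the edge above $b$, let $\mathrm{up}_b(\tau)$ be the total of $z_b$ over the profiles that induce $\tau$. Let $\mathrm{down}_b(\tau)$ be the corresponding total at the parent of $b$. The family is *balanced* if these two numbers are always equal. It is *nearly balanced* if they always have the same parity and each is at most $1+\delta$ times the other. The *counts* of an ensemble, that is, the numbers of present members with each profile, are balanced.

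**Lemma 7.** *From a nearly balanced family $z$ one can construct, in time polynomial in $n$ and $\sum_b(|z_b|+|\Theta_b|)$, an ensemble with counts $z'\ge z$ such that $z'-z$ is even and vanishes wherever $z$ does. Moreover,*
$$\sum_b|z_b|\le2L\,|z_{\rm root}|\qquad\text{and}\qquad\sum_b|z'_b-z_b|\le2\delta L^2\,|z_{\rm root}|.$$

*Proof.* A *thread* is a connected set of nodes containing the root, with a profile from $\Theta_b$ at each of its nodes $b$, that satisfies the following condition. Whenever one of these profiles induces an active type at an edge, the other end of the edge belongs to the thread and induces the same type.

A thread defines a member. Following a slot down from the root leads to a feature leaf, and distinct slots lead to distinct leaves. The column recorded at that leaf is the column of its feature. Moving away from the leaf, each recorded column is a restriction of the previous one. So the member is present exactly at the nodes of the thread and has the recorded profiles. A balanced family splits into threads, by matching the copies of each active type across each edge. It is therefore the family of counts of an ensemble.

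Now suppose that $\mathrm{up}_b(\tau)\ne\mathrm{down}_b(\tau)$. In a nearly balanced family, an active type occurs on one side of an edge if and only if it occurs on the other. Hence $\tau$ extends to a thread that uses only profiles in the support of $z$. Cut this thread at the edge above $b$. Add $|\mathrm{up}_b(\tau)-\mathrm{down}_b(\tau)|$ copies of the piece on the deficient side. This number is even. The addition removes this discrepancy and changes no other. Doing so for all $b$ and $\tau$ gives a balanced family $z'$.

Let $Z=\sum_b|z_b|$. We have added at most $\delta Z$ pieces, each with at most $L$ nodes. Therefore
$$Z\le\sum_b|z'_b|\le L\,|z'_{\rm root}|\le L\,(|z_{\rm root}|+\delta Z).$$
Since $\delta L\le1/2$, we get $Z\le2L|z_{\rm root}|$. The total increase is at most $L\delta Z$. □

Let $\Lambda$ contain 0 and, for every $i\ge 0$ with $(1+\delta)^i\le Ws$, the largest even and the largest odd integer in $[(1+\delta)^i,(1+\delta)^{i+1})$, where these exist. Every integer in $[0,Ws]$ can be rounded up to an element of $\Lambda$ of the same parity, at the loss of a factor of at most $1+\delta$.

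A *record* for $b$ is a pair $(z_b,h_b)$, where $z_b\in\Lambda^{\Theta_b}$ and $h_b$ is an auxiliary map defined below. A *plan* chooses a record for every node such that

- $z$ is nearly balanced,
- the templates counted by $z_{\rm root}$ have total cost at most $(1+\delta)s$, and
- the auxiliary maps satisfy the conditions below.

At the leaf of an example $e$, the auxiliary map holds a single value $h_e(e)$. The plan *errs* on $e$ if this value predicts the wrong class.

**Auxiliary maps in the Boolean case.** Here $h_b:E_b\to A$ must depend only on the features outside $F_b$. We require $h_{\rm root}=0$. For each child $b'$ of $b$ and each $e\in E_{b'}$, we require
$$h_{b'}(e)=h_b(e)+\sum_{\theta\in\Theta_b\text{ with no slot in }V_{b'}}z_b(\theta)\,\theta(e).\tag{1}$$
The value $\theta(e)$ is determined by the columns recorded in $\theta$. For the counts of an ensemble, (1) makes $h_b(e)$ the total value of the members not present at $b$. In particular, $h_e(e)$ is the value of the ensemble on $e$.

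**Auxiliary maps in the voting case.** Choose $P_b\subseteq F_b$ whose columns on $E\setminus E_b$ form a basis for the columns of $F_b$ on that set. Working upwards, we can ensure that $P_b\subseteq P_{b_1}\cup P_{b_2}$ at every inner node. Similarly, choose $Q_b\subseteq F\setminus F_b$ whose columns on $E_b$ form a basis for those of $F\setminus F_b$. All these sets have size at most $\kappa$.

For a vector $x$, let $\rho_bx$ be obtained as follows. For each $f\in F_b$, express the column of $f$ in the basis $P_b$, and overwrite $x(f)$ with the same linear combination of the values of $x$ on $P_b$. Then:

- $\rho_be=e$ for $e\in E\setminus E_b$;
- $\rho_b\rho_{b'}=\rho_b$ for each child $b'$ of $b$;
- $\rho_{\rm root}$ maps every vector to the zero vector $\mathbf 0$.

The *reference vectors* of $b$ form the set $\Gamma_b=\{\rho_be:e\in E_b\}$, which has size at most $4^\kappa$. At an example leaf we have $\Gamma_e=\{e\}$.

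Let $b$ be an inner node. Two features that lie in the same part at $b$ and have the same column outside that part agree on every vector in $\Gamma_b\cup\Gamma_{b_1}\cup\Gamma_{b_2}$. Hence a profile $\theta$ has a well-defined value $\theta(x)$ on these vectors. For $x\in\Gamma_{b_1}\cup\Gamma_{b_2}$, put
$$\Delta_b(z_b,x)=\sum_{\theta\in\Theta_b}z_b(\theta)\bigl(\theta(x)-\theta(\rho_bx)\bigr).$$
For the counts of an ensemble, this is its value on $x$ minus its value on $\rho_bx$.

The auxiliary map is now a map $h_b:\Gamma_b\to\Lambda\cup(-\Lambda)$. We require $h_b$, $h_{b_1}$ and $h_{b_2}$ to agree wherever their domains overlap. For a child $b'$ of $b$ and $x\in\Gamma_{b'}$, define the *residuals*
$$r_b(x)=h_{b'}(x)-h_b(\rho_bx)-\Delta_b(z_b,x),\qquad r_*=h_{\rm root}(\mathbf 0)-\sum_\theta z_{\rm root}(\theta)\,\theta(\mathbf 0).$$
We require all residuals to be even and to satisfy
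$$|r_b(x)|\le4W\delta\bigl(|z_b|+|h_b(\rho_bx)|\bigr),\qquad|r_*|\le2W\delta\,|z_{\rm root}|.\tag{2}$$

**Lemma 8.** *If an ensemble of cost at most $s$ makes at most $t$ errors, then so does some plan.*

*Proof.* Round the counts $z^*$ of the ensemble up into $\Lambda$, preserving parity. The result $z$ is nearly balanced and satisfies the cost bound. In the Boolean case, (1) depends only on which counts are positive and which are odd, so the auxiliary maps of the ensemble can be kept.

In the voting case, let $\Phi(x)$ be the value of the ensemble on $x$. Obtain $h_b(x)$ by rounding $\Phi(x)$ away from zero, preserving parity. The maps agree on overlaps, signs are preserved, and the residuals are even. Since $|\Phi(x)|\le|\Phi(\rho_bx)|+2W|z_b^*|$, we have
$$|r_b(x)|\le\delta|\Phi(x)|+\delta|\Phi(\rho_bx)|+2W\delta|z_b^*|\le2\delta|\Phi(\rho_bx)|+4W\delta|z_b^*|.$$
Likewise, $|r_*|\le\delta|\Phi(\mathbf 0)|+W\delta|z^*_{\rm root}|\le2W\delta|z^*_{\rm root}|$. This gives (2). □

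**Lemma 9.** *A plan can be turned into a Boolean ensemble of cost at most $(1+\varepsilon)s$, or into a $W$-forest of size at most $(1+\varepsilon)s$, respectively, that errs on the same examples as the plan.*

*Proof.* Apply Lemma 7. Since $|z_{\rm root}|\le2s$, the resulting ensemble has cost at most $(1+\varepsilon/2)s$ when $C$ is large enough. In the Boolean case, $z'$ satisfies (1) with the same auxiliary maps, and we are done.

In the voting case, replace each member by a smallest DT for it. We now add correcting trees. For an inner node $b$ and $x\in\Gamma_{b_1}\cup\Gamma_{b_2}$, call $(b,x)$ *saturated* if $|h_b(\rho_bx)|>24WH|z_b|$. Define
$$g_b(x)=\Delta_b(z_b-z'_b,x)+\begin{cases}0&\text{if }(b,x)\text{ is saturated},\\ r_b(x)&\text{otherwise.}\end{cases}$$
This number is even, and it is zero if $x=\rho_bx$. The *correction at $b$* assigns $g_b(\rho_{b_1}\rho_{b_2}e)$ to each $e\in E_b$ and zero to every other example.

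We claim that the correction depends only on the features in $P_{b_1}\cup P_{b_2}\cup Q_b$. Suppose that $e$ and $e'$ agree on these features. If both lie in $E_b$, then $\rho_{b_1}\rho_{b_2}e=\rho_{b_1}\rho_{b_2}e'$. If only $e$ lies in $E_b$, then both $\rho_{b_1}\rho_{b_2}e$ and $\rho_be$ agree with $e'$ on $F_b$ and with $e$ elsewhere. These two vectors are therefore equal, and the correction on $e$ is zero. This proves the claim.

Two complete trees over these at most $3\kappa$ features can jointly produce any function of them with values in $\{-2,0,2\}$. So the correction is the score of $\max_x|g_b(x)|$ such trees. We add these trees for every $b$. We also add pairs of single leaves that contribute the even constant $h_{\rm root}(\mathbf 0)-\sum_\theta z'_{\rm root}(\theta)\theta(\mathbf 0)$. By (2) and Lemma 7, the number of added trees is at most
$$3W\sum_b|z'_b-z_b|+4W\delta(1+24WH)\sum_b|z_b|+2W\delta|z_{\rm root}|=O(\delta W^2L^2s).$$
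Each has fewer than $2^{3\kappa+1}$ nodes. For large $C$, their total size is at most $\varepsilon s/2$.

It remains to check the predictions. Fix an example $e$, and let $a_1,\dots,a_{p+1}$ be the path from the root to $e$. Put $x_i=\rho_{a_{i+1}}e$ and $y_i=h_{a_{i+1}}(x_i)$, so that $x_0=\mathbf 0$ and $x_p=e$. By telescoping, the score of the forest on $e$ is
$$y_p-\sum_{i\,:\,(a_i,x_i)\text{ saturated}}r_{a_i}(x_i).$$
If no pair is saturated, this equals $y_p=h_e(e)$.

Otherwise, let $j$ be the first saturated index and put $Y=|y_{j-1}|>0$. For $i\ge j$, near balance gives $|z_{a_i}|\le(1+\delta)^H|z_{a_j}|\le Y/(12WH)$. Hence $|\Delta_{a_i}(z_{a_i},x_i)|\le Y/(6H)$. As long as $|y_{i-1}|\le2Y$, condition (2) gives $|r_{a_i}(x_i)|\le12W\delta Y\le Y/(6H)$. By induction, $|y_i-y_{j-1}|\le Y/3$ for all $i\ge j$, and the score differs from $y_p$ by at most $Y/6$. Thus the score and $y_p$ both have the sign of $y_{j-1}$. □

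*Proof of Lemma 6.* We have $|\Lambda|=O(\log(Ws+2)/\delta)$. So the number of records per node is a power of $\log(n+s)$, with exponent and leading factor depending only on the parameters. This is at most $f(k,\Pi,\varepsilon)(n+s)$ for a suitable computable $f$. Each condition on a plan involves only a node and its children. A leaf-to-root dynamic program therefore finds a plan with the fewest errors, if a plan exists. Lemmas 8 and 9 complete the proof. □

### Proof of the Result for Forests

We show that a large tree can be replaced by trees of bounded size at almost no cost.

**Lemma 10.** *For all $k$ and $\varepsilon>0$ there is a computable number $q$ with the following property. If $E$ has rank-width at most $k$ and $T$ is a DT with values in $S_W$, then some $W$-forest of size at most $(1+\varepsilon)|T|$, whose trees have at most $q$ nodes each, has score $T(e)$ on every $e\in E$.*

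*Proof.* To *prune* a tree with respect to a set of vectors means to delete the subtrees that none of them reaches and to bypass the nodes left with one child. Put $y=4^{2^k}$ and fix $m_0\ge12y$.

Suppose that $T$ is pruned with respect to $E$ and has $m>m_0$ leaves. Choose one example reaching each leaf. In a decomposition of width at most $k$, some set $E_b$ contains $m_1\in[m/3,2m/3]$ of the chosen examples.

Choose a representative in $F_b$ for each column of $F_b$ on $E\setminus E_b$. Let $\rho$ overwrite each coordinate in $F_b$ with the value of its representative. Define $\sigma$ in the same way for the columns of $F\setminus F_b$ on $E_b$. These two maps are idempotent and commute. The map $\rho$ fixes the examples outside $E_b$, and $\sigma$ fixes those in $E_b$. The image $Y$ of $\rho\sigma$ has at most $y$ elements.

Obtain $T_1$ by pruning $T$ with respect to $E_b\cup Y$ and then replacing each tested feature outside $F_b$ by its representative. Then $T_1(e)=T(e)$ for $e\in E_b$, and $T_1(e)=T(\rho\sigma e)$ for all other examples. Define $T_2$ symmetrically. Let $T_3$ be a tree with at most $y$ leaves that computes $x\mapsto-T(\rho\sigma x)$. Then $T=T_1+T_2+T_3$ on $E$.

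Suppose that $e\in E_b$ and $e'\in E\setminus E_b$ reach the same leaf of $T$. Then so does the vector that agrees with $e'$ on $F_b$ and with $e$ elsewhere, and this vector lies in $Y$. Hence every leaf of $T$ reached by $E_b$ has its chosen example in $E_b$ or is reached by $Y$. After pruning with respect to $E$, the tree $T_1$ therefore has between $m_1$ and $m_1+y$ leaves. Likewise, $T_2$ has between $m-m_1$ and $m-m_1+y$ leaves.

Both trees have fewer than $m$ leaves. We repeat the construction on them until no tree has more than $m_0$ leaves. After $p\ge1$ steps, there are $p+1$ trees of the first two kinds. Each has at least $m_0/3$ leaves, and together they have at most $m+2yp$. Thus $p\le6m/m_0$. The whole forest has at most $m+3yp$ leaves, and so at most $(1+36y/m_0)|T|$ nodes. Choose $m_0\ge36y/\varepsilon$ and $q=2m_0$. □

*Proof of Theorem 3.* Assume $\varepsilon\le1$. Take $q$ from Lemma 10, and let $\Pi$ consist of all $S_W$-valued templates with at most $q$ slots. Applying the lemma to each tree of an optimal forest gives a voting ensemble of cost at most $(1+\varepsilon)\,\mathrm{opt}(E,t)$ with the same predictions. This cost is at most $4n$, because a single tree with $|E|$ leaves makes no errors. Run the algorithm of Lemma 6 for $s=0,1,\dots$ until it returns a forest. This forest has size at most $(1+\varepsilon)^2\,\mathrm{opt}(E,t)$. Rescaling $\varepsilon$ proves the theorem. □

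### Proof of the Result for Composable Classes

Fix a composable class with constant $c$, and fix $k$. Let $q_1$ be the bound of Lemma 10 for $\varepsilon=1$. The set $\Pi_q$ contains two kinds of templates.

- For each Boolean function $g$ of at most $q$ arguments, there is a *main* template with value $(g,0)$. Its cost is $c$ plus the size of a smallest model for $g$ over these arguments.
- For each Boolean function $g$ of at most $q_1$ arguments, there is an *auxiliary* template with value $(0,g)$ and cost $c\alpha q_1$.

**Observation 11.** *Let $E$ have rank-width at most $k$, and put $\lambda=2c\alpha^2q_1$.*

1. *A Boolean ensemble over $\Pi_q$ of cost $s$ can be converted into a model of size at most $s+c$ with the same predictions on $E$.*
2. *A Boolean function on $E$ that depends only on $U\subseteq F$ is the parity of auxiliary members of total cost at most $\lambda(|U|+1)$.*

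*Proof.* By Lemma 2, the parity of $a$ auxiliary members is computed on $E$ by a DT $T_0$ of size at most $\alpha q_1a+1$. The first claim follows from (C3), with all other DTs being single 0-leaves. For the second claim, take the DT from Lemma 2 with leaf values 0 and 2. Apply Lemma 10 with $W=2$ and $\varepsilon=1$, halve the values, and reduce them modulo 2. □

The main work is to prove the following structural statement.

**Lemma 12.** *For every $\varepsilon>0$ there is a number $q$ with the following property. If $E$ has linear rank-width at most $k$ and $M$ is a model over $F$ with more than $q$ features, then some Boolean ensemble over $\Pi_q$ agrees with $M$ on $E$ and has cost at most $|M|+\varepsilon|\mathrm{feat}(M)|$.*

To prove it, we delete the features outside $\mathrm{feat}(M)$ and keep one copy of each resulting example. By the proof of Lemma 2, the number $N$ of remaining vertices is at most $(\alpha+1)|\mathrm{feat}(M)|$. Fix a small $\eta\in(0,1)$. In this subsection, constants hidden by $O(\cdot)$ depend only on $k$ and $c$.

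**The tree of an instance.** Let $v_1,\dots,v_N$ be an ordering whose prefixes have cut-rank at most $k$. For each $i$, group $v_1,\dots,v_i$ by their neighbourhoods among the later vertices, and number these at most $2^k$ classes. The *letter* of $v_i$ records

- whether $v_i$ is a feature or an example,
- the classes at step $i-1$ to which it is adjacent,
- its own class at step $i$, and
- the map from the classes at step $i-1$ to those at step $i$, extended arbitrarily to a map on $\{1,\dots,2^k\}$.

These maps lie in a finite monoid. The *product* of an interval is the composition of its maps. Whether $v_i$ and $v_j$ are adjacent, for $i<j$, is determined by their letters and the product of the interval strictly between them.

The factorization forest theorem (Simon 1990) gives an ordered tree with leaves $v_1,\dots,v_N$ and height at most $D_0$, where $D_0\ge1$ depends only on the monoid. Every inner node has at least two children. If it has three or more, then all its children have the same product, and this product is idempotent. We call such a node *flexible*.

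Put $d=\lceil2D_0/\eta\rceil$. At each flexible node, choose a residue modulo $d$, and cut between the $j$-th and the $(j+1)$-th child whenever $j$ has that residue. The vertices below a child that is next to a cut are called *fringe* vertices. By averaging, we can choose the residue so that these children contain at most a $2/d$ fraction of the vertices below the node. In total there are then at most $\eta N$ fringe vertices.

The cuts divide the children into *groups*. Insert a new node above each group. All inner nodes that are not flexible are called *rigid*, and they have at most $d$ children. In the resulting tree, every vertex has at most $D=2D_0+1$ ancestors, counting itself. The *size* of a node is the number of vertices below it.

Label every node with its kind, its product, and whether it is a first child and whether it is a last child. Label rigid nodes also with their number of children, and leaves with their letters. An *embedding* of one ordered labelled tree into another is an injection that preserves the root, the parent relation, the labels, and the order of siblings.

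**Lemma 13.** *Let $\iota$ embed the tree of one instance into the tree of another. If $v$ and $w$ are vertices of the first instance that are not both fringe vertices, then $v$ and $w$ are adjacent if and only if $\iota(v)$ and $\iota(w)$ are.*

*Proof.* Let $v$ precede $w$. It suffices to show that $\iota$ preserves the product between them.

Consider the product of the vertices that follow $v$ below one of its ancestors. At a rigid node on the way up, $\iota$ maps the children bijectively and in order. At a flexible node, the later children contribute the idempotent of that node, unless the current child is the last one. So this product is preserved. The same holds for the vertices that precede $w$.

It remains to consider the children of the lowest common ancestor that lie between $v$ and $w$. Their product can change only if this ancestor is flexible and $v$ and $w$ lie in consecutive groups. In that case the embedding may insert the idempotent. The inserted factor is absorbed by an adjacent equal factor, unless $v$ lies below the last child of its group and $w$ lies below the first child of its group. But then both are fringe vertices. □

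**Lemma 14.** *There is a constant $C'$, depending only on $k$ and $c$, such that for every $u\ge1$ there are $u'>u$ and $q$ with the following property. Suppose that $N>u'$ and that at most $\eta N$ vertices have an ancestor with size in $(u,u']$. Then some Boolean ensemble over $\Pi_q$ agrees with $M$ on $E$ and has cost at most $|M|+C'\eta N$.*

*Proof.* Suppose that the statement fails for some $u$. Then, for every sufficiently large $i$, there is a counterexample $(E_i,M_i)$ with $N_i$ vertices for the choice $q=i$ and $u'=i^3$. We drop the index when we discuss one instance, and $o(\cdot)$ refers to $i\to\infty$. We will show that infinitely many of these instances have an ensemble of cost $|M|+O(\eta N)+o(N)$. This is a contradiction if $C'$ is large enough.

*Blocks and cores.* Call a node *large* if its size exceeds $u'$. There are at most $DN/i^3$ large nodes. A *block* is a node of size at most $u$ that is a child of a large flexible node and is neither its first nor its last child. We identify a block with its interval of vertices. Blocks are disjoint and have at least $d$ vertices each, so there are at most $\eta N$ of them.

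Consider a vertex that lies in no block and has no ancestor with size in $(u,u']$. It lies below a child of size at most $u$ of a large node, and at most $d$ such children of any large node fail to be blocks. Hence at most $\eta N+o(N)$ vertices lie outside blocks.

A *core* is a maximal interval of a block that contains no fringe vertex. There are at most $2\eta N$ cores. An interval has cut-rank at most $2k$, so the features of a core have at most $4^k$ columns on the examples outside the core. Choose a *representative* in the core for each such column. Call a feature *exposed* if it is a representative or lies in no core. There are $O(\eta N)+o(N)$ exposed features.

For a set $X$ of blocks, let $\rho_X$ overwrite each feature in a core of a block of $X$ with the value of its representative. This map changes an example only if the example lies in one of these cores, and then only on the features of that core. Define the *increment* of $e$ as $M(e)\oplus M(\rho_Xe)$, where $X$ is the set of all blocks. For any $X$, the function $M\oplus(M\circ\rho_X)$ then equals the increment on the examples in the blocks of $X$, and it vanishes on all other examples. We say that a main member *serves* $X$ if it agrees with this function on $E$.

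If main members serve $X_1,\dots,X_r$, then their disjunction agrees with $M\oplus(M\circ\rho_X)$ for $X=X_1\cup\dots\cup X_r$. The function $M\circ\rho_X$ depends only on the exposed features and on the features of blocks outside $X$. By Observation 11, these members therefore extend to an ensemble that agrees with $M$, at an additional cost of at most
$$\lambda\cdot(\text{number of vertices in blocks outside }X)+O(\eta N)+o(N).\tag{3}$$

Extend the label of each block by a full description of its labelled subtree, including its fringe vertices, the representative of each core feature, and the increment of each example. The number of possible labels is independent of $i$.

*The linear program.* Divide the children of each flexible node into consecutive *segments* of $i^2$ children, of which the last may be shorter. A *batch* is a maximal set of blocks with the same label in one segment. The large nodes have at most $DN/i^2+DN/i^3$ segments in total. So there are $o(N/i)$ batches.

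A *pattern* is a set $p$ of at most $q$ batches. Let $\mathrm{cost}(p)$ be the least number such that every choice of one block from each batch of $p$ is served by a main member of at most that cost. We discard the patterns for which no such number exists. For a batch $\beta$, let $w_\beta\le\lambda u$ be $\lambda$ times the size of one of its blocks. Consider the program
$$\min\ \sum_p\mathrm{cost}(p)\,x_p+\sum_\beta w_\beta s_\beta\quad\text{subject to}\quad\sum_{p\ni\beta}x_p+s_\beta\ge|\beta|,\quad x,s\ge0,$$
and denote its optimum by $\mathrm{LP}$.

A basic optimal solution has no more nonzero variables than there are batches. Take $\lfloor x_p\rfloor$ copies of each pattern $p$. Let each copy choose one block from each of its batches, taking an unused block whenever possible. In batch $\beta$, at most $s_\beta+\sum_{p\ni\beta}(x_p-\lfloor x_p\rfloor)$ blocks remain unused. Summed over all batches, the fractional parts contribute at most $q\cdot o(N/i)=o(N)$. By (3), there is an ensemble that agrees with $M$ and has cost at most
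$$\mathrm{LP}+O(\eta N)+o(N).\tag{4}$$

By duality, there are *prices* $y_\beta\in[0,w_\beta]$ such that
$$\mathrm{LP}=\sum_\beta|\beta|\,y_\beta\qquad\text{and}\qquad\sum_{\beta\in p}y_\beta\le\mathrm{cost}(p)\ \text{ for every pattern }p.\tag{5}$$
Add the *rounded price* $\lfloor y_\beta\rfloor$ to the label of each block of $\beta$. The rounded prices of all blocks sum to at least $\mathrm{LP}-\eta N$.

*Embedding one instance into another.* Let $\mathcal T_i$ be the labelled tree of the $i$-th instance, with a new node, carrying a special label, inserted above each segment. These trees have bounded height and use a common finite set of labels. Higman's lemma (Higman 1952) states that the finite sequences over a well-quasi-order are well-quasi-ordered by subsequence domination. By induction on the height, all ordered trees with this height bound and these labels are well-quasi-ordered by embedding.

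Pass to an infinite subsequence in which each $\mathcal T_i$ embeds into the next. Let $\mathcal I$ be the set of trees that embed into some member of this subsequence, and hence into all later ones. The complement of $\mathcal I$ has finitely many minimal elements. Let $m$ bound their numbers of nodes.

The *signature* of an ordered forest is the set of ordered forests with at most $m$ nodes that embed into it, with roots mapped to roots in order. Signatures have three properties.

- The signature of a concatenation is determined by the signatures of its two parts.
- The signature of a tree is determined by its root label and the signature of the forest below the root.
- The signature of a tree determines whether the tree belongs to $\mathcal I$.

Read the segments of a flexible node from left to right. The signature of the prefix read so far can only grow. Call a segment *repeatable* if appending it does not change this signature. The number of other segments of the node is bounded independently of $i$. Let $X_i$ be the set of blocks in repeatable segments. Each segment has at most $i^2$ children and there are at most $DN_i/i^3$ large nodes, so only $o(N_i)$ blocks lie outside $X_i$.

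Working upwards, replace each repeatable segment of $\mathcal T_i$ by $i^2$ consecutive copies of it. By the first two properties, this changes no signature. So the new tree lies in $\mathcal I$, and it embeds into $\mathcal T_j$ for some $j\ge N_i$.

Now map the tree of $E_i$ into the new tree from the top down, sending the children in each repeatable segment to different copies of that segment, in order. Composing the two maps and ignoring the segment nodes gives an embedding $\iota$ of the tree of $E_i$ into the tree of $E_j$. The image of each block of $X_i$ is the only child in its segment that $\iota$ uses. These images therefore lie in distinct batches, which form a set $p$ of at most $j$ batches. Moreover, if we replace each of these images by an arbitrary block of its batch, we again obtain an embedding.

*Transferring the model.* Let $\iota$ be any of these embeddings, and put $X=\iota(X_i)$. Let $M'$ be $M_i$ with its features renamed by $\iota$. We claim that $M'\oplus(M'\circ\rho_X)$ agrees with $M_j\oplus(M_j\circ\rho_X)$ on $E_j$.

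Both functions vanish on the examples outside the cores of $X$. An example in one of these cores has the form $\iota(e)$, where $e$ lies in a core of $X_i$. Since $e$ is not a fringe vertex, Lemma 13 shows that $\iota(e)$ has the value $e(f)$ on $\iota(f)$ for *every* feature $f$ of $E_i$. The embedding maps the blocks of $X_i$ bijectively onto those of $X$ and preserves representatives. Hence the first function takes the value $M_i(e)\oplus M_i(\rho_{X_i}e)$ on $\iota(e)$. This is the increment of $e$. It equals the increment of $\iota(e)$, because increments are part of the labels. This proves the claim.

The function $M'\circ\rho_X$ depends only on the images of exposed features and of features in blocks outside $X_i$. By Lemma 2, it is computed on $E_j$ by a DT $T$ over these features of size $O(\eta N_i)+o(N_i)$. The function $M'\oplus T$ reads at most $N_i\le j$ features. By (C3), it gives a main member of cost $|M_i|+O(\eta N_i)+o(N_i)$ that serves $X$. This holds for every choice of blocks from the batches of $p$, so $p$ is a pattern of at most this cost.

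Finally, $\iota$ preserves rounded prices. The blocks outside $X_i$ have total price $o(N_i)$. Applying (5) to both instances gives
$$\mathrm{LP}_i-\eta N_i-o(N_i)\ \le\ \sum_{\beta\in p}y_\beta\ \le\ \mathrm{cost}(p)\ \le\ |M_i|+O(\eta N_i)+o(N_i),$$
where $y$ denotes the prices of the $j$-th instance. Together with (4), this gives the required ensemble for every $i$ in the subsequence. □

*Proof of Lemma 12.* Put $u_1=1$, and let $u_{a+1}$ be the number $u'$ that Lemma 14 gives for $u=u_a$. Every vertex has at most $D$ ancestors. Hence, among the first $\lceil D/\eta\rceil$ intervals $(u_a,u_{a+1}]$, there is one such that at most $\eta N$ vertices have an ancestor with size in it. Choose $q$ larger than the endpoints of all these intervals and than the corresponding numbers $q$ of Lemma 14. Since $N>q$, that lemma applies and gives an ensemble of cost at most $|M|+C'\eta(\alpha+1)|\mathrm{feat}(M)|$. It suffices to take $\eta\le\varepsilon/(C'(\alpha+1))$. □

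*Proof of Theorem 4.* The algorithm performs two searches and returns the smallest model found.

The first search considers every Boolean function $g$ of at most $q$ arguments and finds distinct features for its arguments that minimize the number of errors. For fixed $g$, this is the minimization of the size of a vertex set subject to a fixed monadic second-order condition. It is fixed-parameter tractable by clique-width (Courcelle, Makowsky, and Rotics 2000), and hence by rank-width (Oum and Seymour 2006). If there are at most $t$ errors, a smallest model for $g$ is a candidate.

The second search computes $\Pi_q$ using (C2). It runs the algorithm of Lemma 6 with accuracy $1/q$ for $s=0,1,\dots$ until it obtains an ensemble. By Observation 11, this happens for some $s\le\lambda(n+1)$, and the ensemble can be converted into a model.

Let $M$ be an optimal model. If $M$ has at most $q$ features, then the first search finds an optimal model. Otherwise, let $q$ be at least the bound of Lemma 12 for some $\varepsilon'>0$. By (C1), the second search returns a model of size at most
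$$(1+1/q)\bigl(|M|+\varepsilon'c(|M|+1)\bigr)+c.$$
Since $|M|\ge q/c-1$, this is at most $(1+\varepsilon)|M|$ when $\varepsilon'$ is small enough and $q$ is large enough. □

### Proof of the Result for Circuits

Linear rank-width entered the last proof only through Lemma 12. For circuits over all binary gates, we now prove the conclusion of that lemma directly, for rank-width and with a computable $q$.

*Proof of Theorem 5.* Let $M$ be a circuit that reads $m$ features, so that $m\le|M|+1$. Restrict $E$ to these features as before, which leaves $N=O(m)$ vertices. Hidden constants depend only on $k$.

Let $u\ge2$ be an integer. A subcubic tree with $O(N)$ nodes can be partitioned into $O(N/u+1)$ subtrees with at most $u$ nodes each, such that at most three edges leave each subtree (Frederickson 1997). Applied to a decomposition of width at most $k$, this partitions the vertices into $O(N/u+1)$ blocks of size at most $u$ and cut-rank at most $3k$.

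Treat each block as a single core, with at most $8^k$ representatives. Define increments and serving as in Lemma 14. The *deviation* of an example $e$ on a block is the vector whose entries are $e(f)\oplus e(f')$, where $f$ ranges over the features of the block and $f'$ is the representative of $f$. It is zero if $e$ lies outside the block. If $e$ lies in the block and has zero deviation, then its increment is zero.

Consider a set $X$ of $p$ blocks. For each of them, take its representatives, and take one outside feature for each column that the outside features have on its examples. Call the restriction of an example to these $O(p)$ features its *state*. Within a block of $X$, an example is determined by its state and its deviation.

Colour the states uniformly at random with $u^4$ colours. A block has at most $u$ examples, so it contains two distinct states of the same colour with probability at most $1/u^2$. Fix a colouring for which this happens in at most $p/u^2$ blocks, and remove these blocks from $X$. By Lemma 2, the bits of the colour of an example can be computed with $O(p\log u)$ gates.

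In each remaining block, the increment is a function of the deviation and the colour. Extend this function by zero to all unused arguments. Call two blocks *alike* if, after numbering their features, they have the same map to representatives and the same such function. The number of classes of alike blocks is bounded in terms of $k$ and $u$.

For each class and each position, compute the parity of the features in that position over all blocks of the class. This takes at most one gate per feature. Deviations are linear, and an example has nonzero deviation on at most one block. So the parities determine this deviation and, if it is nonzero, the class of its block. Together with the colour, they determine the value required to serve $X$. This last step takes at most $\gamma(k,u)$ gates for a computable function $\gamma$.

Divide all blocks into sets of $p=\gamma(k,u)$ blocks and at most one smaller set, and apply this construction to each set. As in (3), complete the ensemble with auxiliary members, which pay for the representatives and for the removed blocks. The main members read boundedly many features, and the total cost is at most
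$$m+O\bigl((m/u+1)\log u\bigr)+\gamma(k,u).$$
Given $\varepsilon'>0$, we can compute $u$ and then $q$ so that this is at most $|M|+\varepsilon'm$ whenever $m>q$, and so that all members belong to $\Pi_q$. The algorithm and the analysis in the proof of Theorem 4 now apply. □

## Conclusion

We have shown that low rank-width makes more than single decision trees tractable. Forests with bounded integer scores and circuits over all binary gates have efficient approximation schemes on data of bounded rank-width. On data of bounded linear rank-width, the same holds, non-constructively, for every composable class. In all these cases, arbitrarily intricate models are only slightly smaller than ensembles of models of constant size.

Several questions remain. We have not determined the complexity of finding exactly optimal models. We do not know whether Theorem 3 extends to unrestricted real scores, or whether Theorem 4 holds for binary decision diagrams and formulas on all data of bounded rank-width. Finally, our use of well-quasi-ordering gives no bound on $q_0$, and it would be interesting to obtain a computable bound for these two classes.
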